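# Convergence of Deep Regression with Nonlinear Units at Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression through a known ReLU network asks for the input that produced a given output. For Gaussian weights, input dimension $d$ and depth $L$, earlier polynomial-time guarantees need width at least $d\cdot\mathrm{poly}(L)$.

We prove that width $O(d+\log L)$ suffices at every depth. This is optimal up to a constant factor, even for algorithms with unlimited time. Width $O(d\log L)$ suffices to recover all inputs simultaneously. The output may pass through a softmax unit. We need no initial point, no regularizer and no assumption on the ReLU states.

At these widths the network can be exponentially ill-conditioned. Our algorithm moves from the output to the input with one convex program per layer, and then converges quadratically.

## 1 Introduction

**Deep networks as forward models.** A fixed neural network is often used backwards: one observes its output and looks for its input. This is the reconstruction step in compressed sensing with a generative prior [BJPD17]. It also decides whether an embedding hides the data it was computed from. The least squares objective is neither convex nor smooth.

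**Non-linear units.** The networks in this paper use two units.

**Definition 1** (ReLU and softmax). For $z\in\mathbb R^k$, let $\phi(z)_i:=\max\{z_i,0\}$ and $\mathrm{Softmax}(z):=\exp(z)/\langle\exp(z),\mathbf 1_k\rangle$.

**Regression through a network.** We study the following problem.

**Definition 2** (Deep regression with nonlinear units). Let $L\ge2$, $n_0=d$, $n_L=m$ and $A_l\in\mathbb R^{n_l\times n_{l-1}}$. Put
$$h_0(x):=x,\qquad z_l(x):=A_lh_{l-1}(x),\qquad h_l(x):=\phi(z_l(x)),\qquad F(x):=z_L(x).$$
Given the matrices and $b\in\mathbb R^m$, minimize $\mathcal L(x):=\frac12\|\mathrm{Softmax}(F(x))-b\|_2^2$.

Deng, Song and Xie [DSX23] introduced the case $L=2$. They analyze Newton's method after adding a regularizer large enough to make the Hessian positive definite. Their bound on the distance to the optimum also assumes a nearby initial point and that no ReLU changes state. They ask for weaker assumptions and for more complex architectures.

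Some hypothesis on the weights is needed, since inverting a ReLU network is NP-hard in the worst case [LJDD19]. The standard model has Gaussian weights and a target generated by an unknown input $x^*$. The main question in this model is how wide the network must be for efficient recovery. In the table, the earlier bounds omit logarithmic factors, and ours are stated for equal widths.

| Reference | Sufficient width |
|---|---|
| [HV18, HHHV21, DRZ20] | $n_l\ge n_{l-1}\cdot\mathrm{poly}(L)$ |
| [LJDD19] | $n_l\ge c\,n_{l-1}$ with $c>2$ |
| [JLPY21] | $n_l\gtrsim 5^l d$ |
| [Coc22] | $n_l\ge d\cdot\mathrm{poly}(L)$ |
| Theorem 10, all inputs at once | $O(d\log L)$ |
| Theorem 10, any fixed input | $O(d+\log L)$ |

There are two obstacles at small width. A square ReLU layer is not injective, so it cannot be inverted alone. Also, at width $n$ the Jacobian has condition number $\exp(\Omega(dL/n))$. An analysis that treats the network as a near isometry therefore stops around $n=dL$.

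Our results are as follows.

- A Gaussian ReLU network of width $O(d+\log L)$ can be inverted to relative error $\epsilon$ in time polynomial in its size and $\log(1/\epsilon)$ (Theorem 10). Thus width $O(d)$ works up to depth exponential in $d$.
- This width is optimal, so there is no gap beyond a constant factor between possible and efficient recovery. The algorithm tolerates relative noise $e^{-O(L)}\epsilon$, and an exponential factor is unavoidable at width $O(d)$ (Proposition 11).
- For realizable $b$, the same algorithm minimizes the unregularized loss $\mathcal L$ globally (Theorem 12).

**Roadmap.** Section 2 fixes notation, and Section 3 gives the model and the convex program. Section 4 presents the algorithm and the main theorem. Section 5 treats the softmax loss. Section 6 discusses related work, and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Preliminary

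We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\mathbf e_i$ for coordinate vectors. For a vector $z$, $|z|$ is its entrywise absolute value and $\mathbf 1[z]$ is the indicator vector of its positive entries. The vector $z|_S$ agrees with $z$ on $S$ and vanishes elsewhere. The notation $u=v\pm t$ means $|u-v|\le t$. We abbreviate $z_l^*:=z_l(x^*)$ and $h_l^*:=h_l(x^*)$. Running time counts operations on real numbers, including square roots, exponentials and logarithms.

## 3 Model Overview

### 3.1 The model

**Assumption 3** (Gaussian weights). All weights are independent, and the entries of $A_l$ have law $N(0,2/n_l)$.

Other variances only rescale $F$.

**Assumption 4** (Widths). Let $X\subseteq\mathbb R^d$ be a fixed subspace of dimension $q\ge1$. Let $\delta\in(0,1)$ and $\Lambda\ge2$. For a large absolute constant $C$,
$$n\le n_l\le\Lambda n\quad(1\le l\le L),\qquad n\ge\Lambda^C\big(d+q\log L+\log(1/\delta)\big).$$

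The algorithm does not know $X$, which only specifies the inputs covered by the guarantee. The case $q=1$ covers one arbitrary input, and $q=d$ covers all inputs. For equal widths, take $\Lambda=2$.

### 3.2 Linearization of the network

We observe $y\approx F(x^*)$ and keep a separate estimate $\hat z_l$ of each $z_l^*$, always with $\hat z_L=y$. Put
$$r:=\lfloor n/10^5\rfloor,\qquad \tau_l:=\sum_{j=1}^l\frac r{n_j},\qquad \theta_{a,l}:=\theta\,e^{-95(\tau_l-\tau_a)}.$$

**Definition 5** (Accuracy). The estimates are $(a,\theta)$-accurate if $\|\hat z_l-z_l^*\|\le\theta_{a,l}\|z_l^*\|$ for $a\le l\le L$.

The next program linearizes each ReLU at the current estimate. A residual $\xi_l$ accounts for units whose state is wrong.

**Definition 6** (Convex program). Let $\hat D_l:=\mathrm{diag}(\mathbf 1[\hat z_l])$ and $R_l:=2\theta_{a,l}\|\hat z_l\|$. The program $\mathsf P(a,\theta)$ asks for vectors $z_a,\dots,z_L$ and $\xi_a,\dots,\xi_{L-1}$ such that $\|z_L-y\|\le2\theta_{a,L}^2\|y\|$ and, for $a\le l<L$,
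$$z_{l+1}=A_{l+1}(\hat D_lz_l+\xi_l),\qquad\|z_l-\hat z_l\|\le R_l,\qquad\|\xi_l\|\le R_l,\qquad\langle|\hat z_l|,|\xi_l|\rangle\le R_l^2 .$$
The program $\mathsf P_{\rm in}(\theta)$ is $\mathsf P(1,\theta)$ with a further variable $x\in\mathbb R^d$ and the constraint $z_1=A_1x$.

## 4 Convergence of distance to optimal point

Fix absolute constants $C_1\ll C_2\ll C$, each large in terms of the previous one. Set
$$K:=\Lambda^{C_1},\quad\theta_0:=\frac1{32K},\quad\zeta:=\theta_0(8K)^{-96},\quad a_0:=\lceil\Lambda^{C_2}\rceil,\quad a_1:=\min\{L,2a_0\}.$$

### 4.1 Deep layers forget the input

The algorithm appends a fresh $N(0,(2/n_1)I)$ column to $A_1$. This extends the network to $\mathbb R^{d+1}$ and gives a reference input $\bar x:=\mathbf e_{d+1}$ orthogonal to $x^*$. Let $\bar D_l:=\mathrm{diag}(\mathbf 1[z_l(\bar x)])$. Let $J$ be the restriction of $A_{a_1}\bar D_{a_1-1}A_{a_1-1}\cdots\bar D_1A_1$ to $\mathbb R^d$.

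Call $g\in\mathbb R^{d+1}$ a *guide at layer $l$* if the unit vectors along $z_l(g)$ and $z_l^*$ are within distance $\zeta$.

**Lemma 7** (Informal version of Lemma 18). The input $\bar x$ is a guide at every layer $l\ge a_0$. If $\hat z$ is close to $z_{a_1}^*$, then $J^\top\hat z$ is a guide at every layer $l\le a_1$.

### 4.2 The linearized network is stable

**Lemma 8** (Informal version of Lemma 22). Suppose the estimates are $(a,\theta)$-accurate. Every solution of $\mathsf P(a,\theta)$ has relative error at most $Ke^{-(\tau_l-\tau_a)}\theta_{a,l}$ at layer $l$. When $a=1$, every solution of $\mathsf P_{\rm in}(\theta)$ has relative error at most $K\theta\cdot\theta_{1,l}$.

The proof compares three exponential rates, with $\tau$ as time.

- Going forward, errors decay at rate $97$ outside a subspace of dimension $100r$.
- Going backward, the output determines $169r$ linear functionals of the error, with a loss at rate $174$. They suffice to determine the error inside that subspace.
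- The linearization error is quadratic outside a sparse set of neurons, so it decays at a rate close to $2\cdot95=190$.

Since $190>174$, the backward loss is affordable. Since $97>95$, the estimates far from layer $a$ improve. A guide supplies the estimates near layer $a$, and then $a$ can decrease by one.

### 4.3 Convergence analysis

**Definition 9** (Update rule). Let $s=s(a)$ be the first layer with $\tau_s-\tau_a\ge\log(8K)$, or $L$ if there is none. The operation $\mathrm{Shift}(a,g)$ finds a solution of $\mathsf P(a,\theta_0)$ and sets
$$\hat z_l\leftarrow z_l\quad(s\le l<L),\qquad\hat z_l\leftarrow\|z_s\|\,\frac{z_l(g)}{\|z_l(g)\|}\quad(a-1\le l<s).$$

> **Algorithm 1** (Backward Newton-type sweep). Input: the weights, $n$, $\Lambda$, $y$, $\epsilon$.
>
> 1. For $a=L,L-1,\dots,a_0+1$, run $\mathrm{Shift}(a,\bar x)$. Skip this step if $L\le a_0$.
> 2. Set $g\leftarrow J^\top\hat z_{a_1}$.
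> 3. For $a=\min\{L,a_0\},\dots,2$, run $\mathrm{Shift}(a,g)$.
> 4. Set $\theta\leftarrow\theta_0$ and repeat the following. Solve $\mathsf P_{\rm in}(\theta)$. If $\theta=\theta_0\sqrt\epsilon$, return $\tilde x:=x$. Otherwise set $\hat z_l\leftarrow z_l$ for $l<L$ and $\theta\leftarrow\max\{K\theta^2,\theta_0\sqrt\epsilon\}$.

**Theorem 10** (Main result). Let Assumptions 3 and 4 hold, and put $\Gamma:=\Lambda^C\exp(\sum_{l=1}^Ln/n_l)$. With probability at least $1-\delta$ over the weights and the appended column, the following holds for all nonzero $x^*\in X$, all $\epsilon\in(0,1)$ and all $y$ with
$$\|y-F(x^*)\|\le\frac\epsilon\Gamma\|F(x^*)\|.$$
Algorithm 1 returns $\tilde x$ with $\|\tilde x-x^*\|\le\epsilon\|x^*\|$. It solves $L+O(\log\log(4/\epsilon))$ convex programs, in total time $\mathrm{poly}(\Lambda nL,\log(1/\epsilon))$.

The output may be much smaller than the hidden layers. For hidden width $w\ge2m$, take $n=m$ and $\Lambda=w/m$. Then $m\ge w^{1-c}(d+\log(L/\delta))^c$ outputs suffice for a fixed input, where $c=1/(C+1)$.

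The next statement shows that the width and the exponential form of $\Gamma$ are both needed.

**Proposition 11** (Lower bounds). Let Assumption 3 hold with $n_1=\dots=n_L=n$, and fix $x^*\ne0$.

- Part 1. If $n<d$ or $n\le\log_2(L-1)$, then with probability at least $1-1/e$ the value $F(x^*)$ does not determine $x^*$.
- Part 2. Let $n\ge d\ge4$ and $\lambda:=e^{-(d-3)L/(4n)}$. With probability at least $1-\lambda^2$, either $F(x^*)=0$ or there are points $x\ne x^*$ arbitrarily close to $x^*$ with
$$\frac{\|F(x)-F(x^*)\|}{\|F(x^*)\|}\le\lambda\,\frac{\|x-x^*\|}{\|x^*\|}.$$

## 5 Convergence of loss value

**Theorem 12** (Softmax output). Let Assumption 3 hold, and let Assumption 4 hold with $n_L$ replaced by $m-1$. Let $R\ge1$. With probability at least $1-\delta$, the following holds for all $\epsilon\in(0,1)$ and all $x^*\in X$ with $0<\|x^*\|\le R$. From $b=\mathrm{Softmax}(F(x^*))$ one can compute $\tilde x$ with $\|\tilde x-x^*\|\le\epsilon$ and $\mathcal L(\tilde x)\le\epsilon$ in time $\mathrm{poly}(\Lambda nL,\log(R/\epsilon))$.

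*Proof.* Let the rows of $\Pi\in\mathbb R^{(m-1)\times m}$ be an orthonormal basis of $\mathbf 1_m^\perp$. Replace $A_L$ by $\sqrt{m/(m-1)}\,\Pi A_L$. The new network $F'$ satisfies Assumption 3, and $F'(x^*)=\sqrt{m/(m-1)}\,\Pi\log b$.

Apply Theorem 10 to $F'$ with accuracy $\epsilon/(R(4\sqrt\Lambda)^L)$. On its success event every weight matrix has norm at most $4\sqrt\Lambda$ (Lemma 17), so $\|F'(\tilde x)-F'(x^*)\|\le\epsilon$. Softmax is $1$-Lipschitz and unchanged by adding multiples of $\mathbf 1_m$. Hence $\mathcal L(\tilde x)\le\epsilon^2/2$. ∎

## 6 Related Work

**Inverting random networks.** Hand and Voroninski [HV18] showed that the least squares landscape is favorable for expansive Gaussian networks, and [HHHV21] gave a convergent subgradient method. Daskalakis, Rohatgi and Zampetakis [DRZ20] removed a logarithm from the expansion. Lei et al. [LJDD19] invert expansive networks one layer at a time by linear programming. Joshi et al. [JLPY21] first allowed contracting layers.

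The closest result is Cocola's [Coc22]. It gives the best earlier dependence on depth that we know for an efficient algorithm, and it leaves sharper width bounds open. The gradient-based results tolerate more noise than ours, and they remain stronger for shallow networks with very unequal widths.

**Recovery without a time bound.** For arbitrary weights of width $w$, $O(dL\log w)$ Gaussian measurements determine the last hidden layer [BJPD17]. Liu and Scarlett [LS20] give lower bounds for worst-case networks, and [SPY26] treats a sigmoid output. For random networks, Stojnic [Sto24] bounds the expansion needed for injectivity. The recent paper [Inf26] proves recovery estimates for a Gaussian bottleneck followed by wider layers.

**Sources of the tools.** Treating intermediate states as unknowns is multiple shooting [BP84]. Splitting an error into forward and backward parts comes from shadowing theory [Pal00]. The decay rates reflect Newman's formula for the Lyapunov exponents of Gaussian products [New86]. Consecutive exponents differ by only about $1/n$, so we use overlapping subspaces in place of a spectral gap.

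The sign symmetry in Lemma 16 was used by Hanin and Nica [HN20], and its count of patterns parallels Hanin and Rolnick [HR19]. The angle recursion and the gradient calculation in Lemma 18 follow [CS09, HV18]. Concentration restricted to the range of earlier layers appears in [JLPY21, Coc22]. The packing argument in Lemma 21 is Dudley's [Dud78].

## 7 Conclusion

A Gaussian ReLU network with comparable layer widths can be inverted efficiently once its width exceeds the information-theoretic minimum by a constant factor.

The theorem has limits. It concerns Gaussian weights without biases and targets very close to the range of the network. The constant $C$ is large, and the algorithm is not meant to be practical. We do not know whether an efficient algorithm recovers all inputs at once at width $O(d+\log L)$, or what the best dependence on $\Lambda$ is.

# Appendix

**Roadmap.** Section A collects conventions and facts. Section B replaces the true ReLU states by independent ones. Section C bounds norms and angles. Section D proves stability of the linearized network. Section E shows that few neurons are close to changing state. Section F proves Theorem 10, and Section G proves Proposition 11.

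## A Preliminary

### A.1 Notations

Constants in $O(\cdot)$ are absolute and independent of $C_1,C_2,C$. Since $\Lambda\ge2$, every such constant is $\Lambda^{O(1)}$.

Let $c$ denote a constant that depends only on $C_1,C_2$. A probability is *negligible* if it is at most $\exp(-n\Lambda^{-c})$. A count is *moderate* if it is at most $\exp(c(q\log L+d\log\Lambda+\sqrt{dn}))$. By Assumption 4,
$$q\log L+d\log\Lambda+\sqrt{dn}\le3n\Lambda^{-C/2}.$$
So for large $C$, a union of a moderate number of negligible events is negligible, and its probability is at most $\delta$. Note that $L^2$ is moderate.

Put $\nu:=a_0^{-7}$. For large $C_2$,
$$2\nu\le\frac{10^{-6}}\Lambda\le\tau_l-\tau_{l-1}\le10^{-5},\qquad\exp(10^{-6}a_0/\Lambda)\ge a_0^5\ge8K.\tag1$$
In particular $s(a)\le a+a_0$.

### A.2 Facts

**Fact 13** ([Cov65]). On a space of dimension $k$, any $N\ge k$ linear functionals take at most $(eN/k)^k$ sign vectors in $\{\pm1\}^N$.

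**Fact 14** (Gaussian facts). Let $G$ be a $k\times j$ standard Gaussian matrix and $g$ a standard Gaussian vector.

- Part 1 [DS01]. The bound $\|G\|\le\sqrt k+\sqrt j+t$ fails with probability at most $e^{-t^2/2}$. For $k\ge j$, the same is true of $\sigma_{\min}(G)\ge\sqrt k-\sqrt j-t$.
- Part 2. For $k\ge j$ and a unit vector $u$, the number $1/(u^\top(G^\top G)^{-1}u)$ has law $\chi^2_{k-j+1}$.
- Part 3. $\mathbb E(\chi_k^2)^r=\prod_{i=0}^{r-1}(k+2i)\le(k+r)^r$. For $k>2r$, $\mathbb E(\chi^2_k)^{-r}\le(k-2r)^{-r}$.
- Part 4 [CS09, Tia17]. For unit vectors $u,v$ at angle $\alpha$,
$$2\,\mathbb E\big[\mathbf 1[\langle g,v\rangle]\,\phi(\langle g,u\rangle)\,g\big]=\Big(1-\frac\alpha\pi\Big)u+\frac{\sin\alpha}\pi v.$$

**Fact 15.** Let $T$ be a random linear map on a fixed space of dimension $k\le\Lambda n$. If $\mathbb E\|Tu\|^{2r}\le\lambda^{2r}$ for every unit $u$, then $\|T\|\le\Lambda^{O(1)}\lambda$ with probability at least $1-e^{-r}$.

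*Proof.* For an independent standard Gaussian vector $g$,
$$(r/e)^r\,\mathbb E\|T\|^{2r}\le\mathbb E\|Tg\|^{2r}\le(k+r)^r\lambda^{2r},$$
where the first step projects $g$ on a top singular vector and uses $(2r-1)!!\ge(r/e)^r$, and the second step uses Fact 14. Markov's inequality gives $\|T\|^2\le e^2(1+k/r)\lambda^2$ with the stated probability. ∎

## B ReLU states

A *pattern* of length $l<L$ is a sequence $D=(D_1,\dots,D_l)$ of diagonal $0/1$ matrices of sizes $n_1,\dots,n_l$. It defines linear maps $M_j:=A_jD_{j-1}A_{j-1}\cdots D_1A_1$. The pattern *occurs* on a subspace $Z$ if, for some $x\in Z$ and all $j\le l$, the vector $z_j(x)$ has no zero entry and $D_j=\mathrm{diag}(\mathbf 1[z_j(x)])$.

A *sign flip* replaces each $A_j$ by $\Sigma_jA_j\Sigma_{j-1}$. Here $\Sigma_1,\dots,\Sigma_l$ are diagonal $\pm1$ matrices, and the other $\Sigma_j$ are identities.

**Lemma 16.** Let $Z\subseteq\mathbb R^{d+1}$ be a fixed subspace of dimension $k\ge1$, and let $N:=n_1+\dots+n_l$.

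- Part 1. Let $\mathcal B$ be a property of pairs $(A,D)$ that is invariant under sign flips. The expected number of patterns that occur on $Z$ and satisfy $\mathcal B$ is at most $(eN/k)^k\Pr[\mathcal B]$. In this probability, $D$ is uniform and independent of $A$.
- Part 2. Almost surely the following holds. If $h_0,\dots,h_{l-1}$ vanish on $Z$ only at $0$, then every $x\in Z$ has an occurring pattern with $z_j(x)=M_jx$ and $h_j(x)=D_jM_jx$ for all $j\le l$.

*Proof.* **Proof of Part 1.** Fix $D$. It occurs exactly when the $N$ coordinates of $M_1x,\dots,M_lx$ have the strict signs prescribed by $D$ for some $x\in Z$. A sign flip preserves the law of $A$ and replaces $M_j$ by $\Sigma_jM_j$. By Fact 13, for each $A$ at most $(eN/k)^k$ of the $2^N$ flips make $D$ occur. Averaging over flips gives
$$\Pr[D\text{ occurs and }\mathcal B(A,D)]\le2^{-N}(eN/k)^k\Pr[\mathcal B(A,D)].$$
Now sum over $D$.

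**Proof of Part 2.** Almost surely, for every $D$ and $j$, no row of $M_j$ vanishes on $Z$ unless $D_{j-1}M_{j-1}$ does. For $j=1$ we read $D_0M_0$ as the identity. Under the hypothesis, $z_1(x),\dots,z_l(x)$ therefore have no zero entry when $x$ lies outside finitely many proper subspaces of $Z$. Every $x\in Z$ is a limit of such points with a common pattern. The claim follows by continuity. ∎

Since $k\log(n/k)\le\sqrt{kn}$, the factor $(eN/k)^k$ is moderate if $k\le q+1$. It is also moderate if $l\le2a_0$.

## C Bounds for basic functions

### C.1 One layer

Let $(Z,\ell)$ be either $(X+\mathbb R\bar x,\,L)$ or $(\mathbb R^{d+1},\,a_1)$. Put $Y_0:=Z$. Let $Y_l$ be the union of the subspaces $D_lM_lZ$ over the patterns of length $l$ that occur on $Z$. Write $\bar h_l:=h_l(\bar x)$ and $\kappa(\alpha):=(\sin\alpha+(\pi-\alpha)\cos\alpha)/\pi$.

**Lemma 17.** Outside a negligible event, the following holds for both choices of $(Z,\ell)$ and all $1\le l\le\ell$. We have $\|A_l\|\le4\sqrt\Lambda$ and $h_{l-1}(Z)\subseteq Y_{l-1}$. For all unit $u,v\in Y_{l-1}$:

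- Part 1. $\langle A_lu,A_lv\rangle=2\langle u,v\rangle\pm\nu$.
- Part 2. $\langle\phi(A_lu),\phi(A_lv)\rangle=\kappa(\angle(u,v))\pm\nu$.
- Part 3. $\|\bar D_lA_lv\|^2=1\pm\nu$.
- Part 4. With $\alpha=\angle(u,\bar h_{l-1})$,
$$\langle\bar D_lA_lv,\phi(A_lu)\rangle=\Big(1-\frac\alpha\pi\Big)\langle v,u\rangle+\frac{\sin\alpha}\pi\cdot\frac{\langle v,\bar h_{l-1}\rangle}{\|\bar h_{l-1}\|}\pm\nu.$$

*Proof.* The norm bound follows from Fact 14. Suppose the claims hold before layer $l$. Part 2 with $u=v$ shows that $h_0,\dots,h_{l-1}$ vanish on $Z$ only at $0$. Thus $\bar h_{l-1}\neq0$, and Lemma 16 gives $h_{l-1}(Z)\subseteq Y_{l-1}$.

Condition on $A_1,\dots,A_{l-1}$ and fix $u,v$. Each left side is an average of $n_l$ independent variables of subexponential norm $O(1)$. By Fact 14, its mean is the stated main term. By Bernstein's inequality, a deviation above $\nu/2$ has probability at most $2e^{-c_0\nu^2n}$, with $c_0>0$ absolute.

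Apply Lemma 16 with the property that always holds. The expected number of subspaces in $Y_{l-1}$ is then moderate. By Markov's inequality, this number is at most $e^{c_0\nu^2n/4}$ outside a negligible event.

The unit sphere of each subspace has a net of radius $\nu/(10^3\Lambda)$ and moderate size. Take a union bound over pairs of net points. In each of $u$ and $v$, the left sides are $16\Lambda$-Lipschitz and their means are $2$-Lipschitz. So the estimates extend to all unit $u,v\in Y_{l-1}$. Finally, sum over $l$. ∎

### C.2 Norms and guides

**Lemma 18.** On the event of Lemma 17, every nonzero $x^*\in X$ satisfies the following.

- Part 1. For $1\le l<L$, we have $|\log(\|z_{l+1}^*\|/\|z_l^*\|)|\le2\nu$. Both $\phi(z_l^*)$ and $\phi(-z_l^*)$ have norm at least $\|z_l^*\|/2>0$.
- Part 2. $\bar x$ is a guide at every layer $a_0\le l\le L$.
- Part 3. If $\|\hat z-z_{a_1}^*\|\le a_0^{-5}\|z^*_{a_1}\|$, then $J^\top\hat z$ is a guide at every layer $l\le a_1$.

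*Proof.* **Proof of Part 1.** Lemma 17 gives $\|z_l^*\|^2=(2\pm\nu)\|h_{l-1}^*\|^2$ and $\|h_l^*\|^2=(1\pm\nu)\|h^*_{l-1}\|^2$. Both claims follow.

**Proof of Part 2.** For $\alpha\in[0,\pi]$,
$$\kappa(\alpha)-\cos\alpha=\frac1\pi\int_0^\alpha t\sin t\,dt\ge\frac1\pi\int_0^\alpha\sqrt{2(1-\cos t)}\,\sin t\,dt\ge0.3\,(1-\cos\alpha)^{3/2}.$$
For two nonzero inputs in $Z$, let $\omega_l$ be one minus the cosine of the angle between their images under $h_l$. By Part 2 of Lemma 17,
$$\omega_l\le\omega_{l-1}-0.3\,\omega_{l-1}^{3/2}+3\nu.\tag2$$
By Part 1 of that lemma, the unit vectors along their images under $z_l$ are at distance $O(\sqrt{\omega_{l-1}+\nu})$.

Take the inputs $x^*$ and $\bar x$, so that $\omega_0=1$. The map $\omega\mapsto\omega-0.3\omega^{3/2}$ increases on $[0,1]$. It sends $49/j^2$ to at most $49/(j+1)^2-4.9/j^3$. Since $3\nu\le4.9/(2a_0+7)^3$, induction gives
$$\omega_l\le\frac{49}{(\min\{l,2a_0\}+7)^2}.\tag3$$
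The distance at a layer $l\ge a_0$ is therefore $O(1/a_0)$. This is at most $\zeta$ for large $C_2$.

**Proof of Part 3.** Scale so that $\|x^*\|=1$, and let $\alpha_l:=\angle(h_l^*,\bar h_l)\in[0,\pi/2]$. On this interval $1-\cos\alpha\ge(2\alpha/\pi)^2$, so (3) gives $\alpha_l/\pi\le4/(l+7)$ for $l\le a_1$. Hence
$$\beta:=\prod_{l=0}^{a_1-2}\Big(1-\frac{\alpha_l}\pi\Big)\ge\prod_{l=0}^{a_1-2}\frac{l+3}{l+7}\ge a_1^{-4}.$$

Use Lemma 17 with $Z=\mathbb R^{d+1}$. For a unit vector $v_0\in\mathbb R^d$, put $v_l:=\bar D_lA_lv_{l-1}$. The pattern of $\bar x$ occurs almost surely, so $v_l\in Y_l$. For $l<a_1$, Parts 2 and 3 of Lemma 17 put the norms of $v_l,h_l^*,\bar h_l$ in $[1/2,2]$.

We have $\langle v_0,\bar x\rangle=0$. So Part 4, with $u$ along $\bar h_{l-1}$, gives $|\langle v_l,\bar h_l\rangle|\le4l\nu$. With $u$ along $h^*_{l-1}$, it then gives
$$\langle v_l,h_l^*\rangle=(1-\alpha_{l-1}/\pi)\langle v_{l-1},h_{l-1}^*\rangle\pm O(a_0\nu).$$
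Iterate this and apply Part 1 at layer $a_1$. We obtain
$$\langle Jv_0,\hat z\rangle=2\beta\langle v_0,x^*\rangle\pm O(a_0^2\nu+a_0^{-5}).$$
Thus $\|J^\top\hat z-2\beta x^*\|=O(a_0^{-5})$, and the angle between $J^\top\hat z$ and $x^*$ is $O(1/a_0)$. For these two inputs, (2) gives $\omega_l=O(a_0^{-2}+a_0\nu)$ for $l\le a_1$. The distance is again $O(1/a_0)\le\zeta$. ∎

## D Stability of the linearized network

From now on patterns have length $L-1$, and $A_1$ has its original $d$ columns. Put $k_l:=\operatorname{rank}D_l$. By Hoeffding's inequality, outside a negligible event a uniform pattern satisfies
$$|k_l-n_l/2|\le r\qquad(1\le l<L).\tag4$$

### D.1 Sparse sets of neurons

For $1\le a\le l<L$, put
$$p_{a,l}:=\frac r{10^3\Lambda n(1+l-a)^2},\qquad\text{so that}\qquad\sum_{l=a}^{L-1}n_lp_{a,l}\le\frac r{500}.\tag5$$
The *cost* of a family $S=(S_a,\dots,S_{L-1})$, with $S_l\subseteq\{1,\dots,n_l\}$, is $\sum_l|S_l|\log(1/p_{a,l})$. Let $\mathcal S_a$ consist of the families of cost at most $r$. Each has $\sum_l|S_l|\le r$, and
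$$|\mathcal S_a|\le e^r\sum_S\prod_lp_{a,l}^{|S_l|}=e^r\prod_l(1+p_{a,l})^{n_l}\le e^{2r}.\tag6$$

**Definition 19** (Stability). The pair $(A,D)$ is $K_0$-*stable* if the following holds for all $a<L$, $S\in\mathcal S_a$ and $\mu>0$. Suppose that, for $a\le l<L$,
$$\Delta_{l+1}=A_{l+1}(D_l\Delta_l+w_l),\qquad\big\|w_l|_{S_l^c}\big\|\le\mu e^{-180(\tau_l-\tau_a)},$$
and that $\|\Delta_L\|\le\mu e^{-180(\tau_L-\tau_a)}$. Suppose also that either

- (i) $\|\Delta_a\|\le\mu$, or
- (ii) $a=1$ and $\Delta_1=A_1v$ for some $v\in\mathbb R^d$.

Then $\|\Delta_l\|\le K_0\mu e^{-97(\tau_l-\tau_a)}$ for $a\le l\le L$. In case (ii), also $\|v\|\le K_0\mu$.

The entries of $w_l$ on $S_l$ are unrestricted. Stability is invariant under sign flips, as one sees by replacing $\Delta_l,w_l$ with $\Sigma_l\Delta_l,\Sigma_lw_l$.

### D.2 Stability for a fixed pattern

**Lemma 20.** There is $K_0=\Lambda^{O(1)}$ such that, for every fixed $D$ satisfying (4), the pair $(A,D)$ is $K_0$-stable outside a negligible event.

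*Proof.* Outside a negligible event, $\|A_l\|\le4\sqrt\Lambda$ for all $l$. We use this bound only in deterministic estimates.

**Forward products.** As a function of $A_1$, choose a subspace $U_1$ of dimension $99r$ with $D_1A_1\mathbb R^d\subseteq U_1\subseteq\operatorname{im}D_1$. Put $U_l:=D_lA_lU_{l-1}$, which almost surely has dimension $99r$. Let $P_l$ project onto the orthogonal complement of $U_l$ in $\operatorname{im}D_l$, and let $B_l:=P_lA_lP_{l-1}$.

Condition on $A_1,\dots,A_{l-1}$ and on the restriction of $A_l$ to $U_{l-1}$. This fixes $P_l$. For a unit vector $u\in\operatorname{im}P_{l-1}$ determined by the earlier matrices, $A_lu$ is still Gaussian. So $\|B_lu\|^2$ has law $(2/n_l)\chi^2_{k_l-99r}$. By (4) and Fact 14, its $r$-th moment is at most $(1-194r/n_l)^r$.

Multiply these conditional moments, and apply Fact 15 given $A_1,\dots,A_i$. Outside a negligible event,
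$$\|B_l\cdots B_{i+1}\|\le\Lambda^{O(1)}e^{-97(\tau_l-\tau_i)}\qquad(1\le i<l<L).\tag7$$

**Backward products.** Fix $Q_L\in\mathbb R^{n_L\times170r}$ with orthonormal columns. For $l=L-1,\dots,1$, take the polar decomposition
$$D_lA_{l+1}^\top Q_{l+1}=Q_lT_l,$$
where $Q_l$ has orthonormal columns and $T_l$ is symmetric positive definite. Both depend only on $A_{l+1},\dots,A_L$.

Given $A_{l+2},\dots,A_L$, the left side has $k_l$ nonzero rows with independent $N(0,2/n_{l+1})$ entries. By Fact 14, for a unit vector $u$ determined by these later matrices, $\|T_l^{-1}u\|^2$ has law $n_{l+1}/(2\chi^2_{k_l-170r+1})$. Its $r$-th moment is at most
$$\Big(\frac{n_{l+1}}{n_l-346r}\Big)^r\le\Big(\frac{n_{l+1}}{n_l}\,e^{348r/n_l}\Big)^r,$$
where the inequality uses $r/n_l\le10^{-5}$. The ratios of widths telescope. By Fact 15, outside a negligible event,
$$\|T_l^{-1}\cdots T_i^{-1}\|\le\Lambda^{O(1)}e^{174(\tau_i-\tau_l)}\qquad(1\le l\le i<L).\tag8$$

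**Information from earlier layers.** Consider sequences as in Definition 19, and write $\mu_l:=\mu e^{-97(\tau_l-\tau_a)}$. Since $P_jA_j$ vanishes on $U_{j-1}$,
$$P_j\Delta_j=B_jP_{j-1}\Delta_{j-1}+P_jA_jw_{j-1}.$$
For $a<l<L$, with empty products read as the identity, this gives
$$P_{l-1}\Delta_{l-1}=B_{l-1}\cdots B_{a+1}P_a\Delta_a+\sum_{i=a}^{l-2}B_{l-1}\cdots B_{i+2}P_{i+1}A_{i+1}w_i.\tag9$$
In case (i), $\|P_a\Delta_a\|\le\mu$. In case (ii), $P_1\Delta_1=0$.

Let $U$ be the span of the following:

- the subspace $U_{l-1}$;
- the vectors $\mathbf e_k$ with $k\in S_{l-1}$;
- the vectors $B_{l-1}\cdots B_{i+2}P_{i+1}A_{i+1}\mathbf e_k$ with $a\le i\le l-2$ and $k\in S_i$.

Then $\dim U\le100r$. For fixed $S$, the space $U$ depends only on $A_1,\dots,A_{l-1}$. Put $u:=D_{l-1}\Delta_{l-1}+w_{l-1}$, so that $\Delta_l=A_lu$. We have
$$\operatorname{dist}(u,U)\le\Lambda^{O(1)}\mu\sum_{i=a}^{l-1}e^{-97(\tau_l-\tau_i)}e^{-180(\tau_i-\tau_a)}\le\Lambda^{O(1)}\mu_l,\tag{10}$$
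where the first step uses (7) and (9), and the second step sums a geometric series using (1).

**Information from later layers.** The polar decomposition gives
$$Q_{l+1}^\top\Delta_{l+1}=T_lQ_l^\top\Delta_l+Q_{l+1}^\top A_{l+1}w_l.$$
Hence, for $a\le l<L$,
$$Q_l^\top\Delta_l=T_l^{-1}\cdots T_{L-1}^{-1}Q_L^\top\Delta_L-\sum_{i=l}^{L-1}T_l^{-1}\cdots T_i^{-1}Q_{i+1}^\top A_{i+1}w_i.$$
Let $E$ be the span of the vectors $T_l^{-1}\cdots T_i^{-1}Q_{i+1}^\top A_{i+1}\mathbf e_k$ with $l\le i<L$ and $k\in S_i$. Put $V:=Q_lE^\perp$. Then $\dim V\ge169r$. For fixed $S$, the space $V$ depends only on $A_{l+1},\dots,A_L$. Writing $\Pi_V$ for the projection onto $V$, (8) gives
$$\|\Pi_V\Delta_l\|\le\Lambda^{O(1)}\mu\sum_{i=l}^Le^{174(\tau_i-\tau_l)}e^{-180(\tau_i-\tau_a)}\le\Lambda^{O(1)}\mu_l.\tag{11}$$

**Combining the two.** For fixed $a,l,S$, the matrix $A_l$ is independent of $(U,V)$. Apply Fact 14 with $t=2.5\sqrt r$. With probability at least $1-e^{-3r}$,
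$$\|\Pi_VA_lu'\|\ge\sqrt{r/(2n_l)}\;\|u'\|\qquad\text{for all }u'\in U.\tag{12}$$
The same holds for $a=l=1$ with $U:=\mathbb R^d$. By (6), inequality (12) holds for all $a,l,S$ with probability at least $1-L^2e^{-r}$.

Let $u'$ be the projection of $u$ onto $U$. By (10) and (11), $\|\Pi_VA_lu'\|\le\Lambda^{O(1)}\mu_l$. Then (12) and (10) give $\|u\|\le\Lambda^{O(1)}\mu_l$. So $\|\Delta_l\|\le\Lambda^{O(1)}\mu_l$ for $a<l<L$.

In case (ii), (11) and (12) at $l=1$ bound $\|v\|$, and hence $\|\Delta_1\|$, by $\Lambda^{O(1)}\mu$. The remaining cases are $l=L$, and $l=a$ in case (i). Both hold by hypothesis. ∎

## E Neurons close to changing state

Call $x\in X$ *balanced* for $(A,D)$ if, for every $l<L$, both $D_lM_lx$ and $(I-D_l)M_lx$ have norm at least $\|M_lx\|/2>0$. For such $x$, put $u_l(x):=M_lx/\|M_lx\|$ and
$$N_{a,l}(x):=\{i:\ |u_l(x)_i|\le p_{a,l}^4/\sqrt{n_l}\}.$$

**Lemma 21.** Fix $D$ satisfying (4). Outside a negligible event, for every $a<L$ and every balanced $x\in X$, the family $(N_{a,l}(x))_{a\le l<L}$ has cost at most $2r/3$.

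*Proof.* Let $\Omega_1,\dots,\Omega_{L-1}$ be independent, with $\Omega_l$ uniform among the orthogonal matrices that commute with $D_l$. Let $\Omega_0,\Omega_L$ be identities. Replacing $A_l$ by $\Omega_lA_l\Omega_{l-1}^\top$ preserves the law of $A$ and the set of balanced points. It replaces $u_l(x)$ by $\Omega_lu_l(x)$. So we may fix $A$ and use only the randomness of the $\Omega_l$.

**A net.** Put $\eta:=\min_{a,l}p_{a,l}^5=(\Lambda L)^{-O(1)}$. Suppose $P\geq 2$ balanced points are pairwise more than $\eta$ apart in the pseudometric $\max_l\|u_l(x)-u_l(x')\|$.

Draw $j=\lceil2\pi\eta^{-1}\log P\rceil$ uniformly random hyperplanes through the origin in each layer. A given pair is separated by none of them with probability at most $e^{-j\eta/\pi}\le P^{-2}$. So some choice of hyperplanes gives the points distinct strict sign vectors.

If $t:=(\log P)/q>1$, then Fact 13 gives $P\le(ejL/q)^q$, and so $t\le\log(20Lt/\eta)$. Since $\log t\le t/2$, we get $t\le2\log(20L/\eta)$. Thus the balanced points have an $\eta$-net of moderate size. It does not depend on the $\Omega_l$.

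**One net point.** Let $u$ be uniform on the unit sphere of $\mathbb R^k$, with $k\ge4$. Any $j\le k-2$ of its coordinates have joint density at most $(k/2\pi)^{j/2}$. Given a set $I$ of coordinates, use $j=\min\{|I|,k-2\}\ge|I|/2$ of them. For $t<1$ we obtain
$$\Pr\big[|u_i|\le t/\sqrt k\text{ for all }i\in I\big]\le t^{|I|/2}.\tag{13}$$

Fix $a$ and a net point $x'$, and write $p=p_{a,l}$. Let $N'_l$ be the set of coordinates where $|\Omega_lu_l(x')|$ is at most $2p^4/\sqrt{n_l}$. The two blocks of $\Omega_lu_l(x')$ are independent and uniform on spheres of radius at least $1/2$. So (13) with $t=4p^4$ gives $\Pr[I\subseteq N_l']\le(2p^2)^{|I|}$. Therefore
$$\mathbb E\,p^{-|N_l'|}\le\sum_Ip^{-|I|}\Pr[I\subseteq N_l']\le(1+2p)^{n_l}.$$
The layers are independent. By (5) and Markov's inequality, the cost of $(N_l')_l$ exceeds $r/2$ with probability at most $e^{r/250-r/2}$. Take a union bound over $a$ and the net.

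**All points.** Let $x'$ be a net point within $\eta$ of $x$. On each coordinate of $N_{a,l}(x)\setminus N_l'$, the two rotated unit vectors differ by at least $p^4/\sqrt{n_l}$. There are at most $n_l\eta^2/p^8\le n_lp^2$ such coordinates. Since $p^2\log(1/p)\le p$, their total cost is at most $r/500$ by (5). ∎

The property in Lemma 21 is also invariant under sign flips.

## F Newton-type method

Let $\mathcal E$ be the event that Lemma 17 holds and that every pattern occurring on $X$ satisfies the conclusions of Lemmas 20 and 21. A uniform independent pattern violates these conclusions with negligible probability. So Part 1 of Lemma 16 shows that $\mathcal E$ fails with negligible probability, which is at most $\delta$.

The rest of the proof is deterministic on $\mathcal E$. Fix $x^*,\epsilon,y$ as in Theorem 10. By Part 2 of Lemma 16, some occurring pattern $D$ has $z_l^*=M_lx^*$ and $D_lz_l^*=\phi(z_l^*)$ for all $l<L$. By Lemma 18 and (1), the point $x^*$ is balanced and
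$$e^{-(\tau_l-\tau_a)}\le\|z_l^*\|/\|z_a^*\|\le e^{\tau_l-\tau_a}\qquad(1\le a\le l\le L).\tag{14}$$
Also $\Gamma\ge\theta_0^{-2}e^{190\tau_L}$. Hence, for all $a$ and all $\theta\in[\theta_0\sqrt\epsilon,\theta_0]$,
$$\|y-z_L^*\|\le\theta_{a,L}^2\|z_L^*\|.\tag{15}$$

### F.1 One convex program

**Lemma 22.** Let $\theta\in[\theta_0\sqrt\epsilon,\theta_0]$, and suppose the estimates are $(a,\theta)$-accurate. Statements about $\mathsf P_{\rm in}(\theta)$ assume $a=1$.

- Part 1. Both programs are feasible, and a solution can be found in time $\mathrm{poly}(\Lambda nL,\log(1/\theta))$.
- Part 2. Every solution of $\mathsf P(a,\theta)$ has $\|z_L-z_L^*\|\le4\theta_{a,L}^2\|z_L^*\|$ and
$$\|z_l-z_l^*\|\le Ke^{-(\tau_l-\tau_a)}\theta_{a,l}\|z_l^*\|\qquad(a\le l<L).$$
- Part 3. Every solution of $\mathsf P_{\rm in}(\theta)$ has $\|x-x^*\|\le K\theta^2\|x^*\|$ and $\|z_l-z_l^*\|\le K\theta\cdot\theta_{1,l}\|z_l^*\|$ for all $l$.

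*Proof.* Since $\theta\le1/4$, accuracy gives $\|\hat z_l-z_l^*\|\le\frac23R_l$ and $R_l\le3\theta_{a,l}\|z_l^*\|$.

**Proof of Part 1.** Put $\xi_l^*:=\phi(z_l^*)-\hat D_lz_l^*$. At a coordinate where $\xi_l^*$ is nonzero, we have $|\xi^*_{l,i}|=|z^*_{l,i}|$ and $|z^*_{l,i}|+|\hat z_{l,i}|=|z^*_{l,i}-\hat z_{l,i}|$. Hence
$$\|\xi_l^*\|\le\|z_l^*-\hat z_l\|,\qquad\langle|\hat z_l|,|\xi_l^*|\rangle\le\tfrac14\|z_l^*-\hat z_l\|^2 .$$
Together with (15), this shows that $(x^*,z^*,\xi^*)$ satisfies every inequality even after its right side is multiplied by $2/3$.

Scale so that $\|y\|=1$, and eliminate the equations. The free variables are the $\xi_l$ and either $z_a$ or $x$. By (14), the feasible set lies in a ball of radius $2^{O(L)}$ about the origin. For $x$ this uses $\|x\|\le\|A_1x\|$, from Lemma 17.

The constraint functions are convex and $\Lambda^{O(L)}$-Lipschitz, and their right sides are at least $\theta^22^{-O(L)}$. So the feasible set contains a ball of radius $\theta^2\Lambda^{-O(L)}$. Subgradients of violated constraints give a separation oracle. The ellipsoid method [GLS88] finds a feasible point in time polynomial in the dimension and the logarithm of the ratio of the two radii.

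**Proof of Parts 2 and 3.** Put $\Delta_l:=z_l-z_l^*$. The bound on $\Delta_L$ follows from the output constraint and (15). Assume now that $a<L$, and put
$$w_l:=(\hat D_l-D_l)z_l+\xi_l,\qquad\text{so that}\qquad\Delta_{l+1}=A_{l+1}(D_l\Delta_l+w_l).$$

Let $I$ be the set of coordinates where $\hat D_l$ and $D_l$ differ. On $I$ we have $\hat z_{l,i}z^*_{l,i}\le0$. So $z_l^*|_I$ and $\hat z_l|_I$ have norm at most $R_l$, and $z_l|_I$ has norm at most $2R_l$. Therefore
$$\langle|z_l^*|,|w_l|\rangle\le\big\|z_l^*|_I\big\|\,\big\|z_l|_I\big\|+\langle|\hat z_l|,|\xi_l|\rangle+\|z_l^*-\hat z_l\|\,\|\xi_l\|\le4R_l^2,$$
where the first step uses the triangle and Cauchy–Schwarz inequalities, and the second step uses the constraints.

Write $p=p_{a,l}$. The last display shows that the entries of $w_l$ outside $N_{a,l}(x^*)$ have $\ell_1$ norm at most $4R_l^2\sqrt{n_l}/(p^4\|z_l^*\|)$. Let $S_l$ consist of $N_{a,l}(x^*)$ and the positions of the $\lfloor n_lp^2\rfloor$ largest of these entries in absolute value. By Lemma 21 and (5), the cost of $S$ is at most $2r/3+r/500$. So $S\in\mathcal S_a$.

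Deleting the $j$ largest entries of a vector $v$ leaves Euclidean norm at most $\|v\|_1/\sqrt{j+1}$. Hence
$$\big\|w_l|_{S_l^c}\big\|\le\frac{4R_l^2}{p^5\|z_l^*\|}\le36\,p^{-5}\theta_{a,l}^2\|z_l^*\|\le\Lambda^{O(1)}\theta^2\|z_a^*\|\,e^{-188(\tau_l-\tau_a)},$$
where the last step uses (14) and $p^{-5}\le\Lambda^{O(1)}e^{\tau_l-\tau_a}$, which follows from (1) and (5). The same final bound holds for $\|\Delta_L\|$ with $l=L$.

For Part 2, note that $\|\Delta_a\|\le2R_a\le6\theta\|z_a^*\|$. Apply case (i) of Definition 19 with $\mu=\Lambda^{O(1)}\theta\|z_a^*\|$. By (14),
$$\|\Delta_l\|\le\Lambda^{O(1)}\theta\,e^{-96(\tau_l-\tau_a)}\|z_l^*\|.$$
For Part 3, apply case (ii) with $v=x-x^*$ and $\mu=\Lambda^{O(1)}\theta^2\|z_1^*\|$, and use (14) and $\|z_1^*\|\le2\|x^*\|$. Both parts follow once $C_1$ exceeds the absolute exponents above. ∎

### F.2 One shift

**Lemma 23.** Let $2\le a\le L$. Suppose the estimates are $(a,\theta_0)$-accurate and $g$ is a guide at the layers $a-1\le l<s(a)$. After $\mathrm{Shift}(a,g)$, the estimates are $(a-1,\theta_0)$-accurate.

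*Proof.* Take $\theta=\theta_0$ and $s=s(a)$. By Lemma 22, the solution has relative error at most $\theta_{a,l}/8$ at every layer $l\ge s$. For $l=L$ this uses $4\theta_0\le1/8$. By (1), $\theta_{a-1,l}\ge\theta_{a,l}/2$. This proves the claim for $s\le l<L$, and (15) covers $l=L$.

Let $a-1\le l<s$. The definition of $s$ gives $\theta_{a,s}\ge\frac12\theta_0(8K)^{-95}\ge8\zeta$. Since $s-l\le a_0+1$, Part 1 of Lemma 18 gives $\|z_s^*\|/\|z_l^*\|=1\pm\zeta$. Hence
$$\frac{\|\hat z_l-z_l^*\|}{\|z_l^*\|}\le\zeta+\Big|\frac{\|z_s\|}{\|z_l^*\|}-1\Big|\le2\zeta+\frac{(1+\zeta)\theta_{a,s}}8\le\frac{\theta_{a,s}}2\le\theta_{a-1,l},$$
where the first step uses that $g$ is a guide, and the second step uses the error bound at layer $s$. ∎

### F.3 Main result

*Proof of Theorem 10.* By (15), the initial estimate $\hat z_L=y$ is $(L,\theta_0)$-accurate. Step 1 uses $\bar x$ only at layers $l\ge a_0$, where it is a guide. By Lemma 23, the estimates are $(\min\{L,a_0\},\theta_0)$-accurate after Step 1.

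At this point $\hat z_{a_1}$ has relative error at most $a_0^{-5}$. If $a_1=L$, this holds because $\Gamma\ge a_0^5$. Otherwise $a_1=2a_0$, and it follows from accuracy and (1). By Lemma 18, the vector $g$ of Step 2 is a guide at every layer $l\le a_1$.

In Step 3 we have $a\le a_0$, so $s(a)\le a_1$. By Lemma 23, the estimates are $(1,\theta_0)$-accurate after Step 3.

By Part 3 of Lemma 22, the estimates are $(1,\theta)$-accurate at the start of every round of Step 4. The number $K\theta$ starts at $1/32$ and is squared in each round until it reaches $\sqrt\epsilon/32$. So there are $O(\log\log(4/\epsilon))$ rounds. The last one returns $\tilde x$ with
$$\|\tilde x-x^*\|\le K\theta_0^2\epsilon\|x^*\|\le\epsilon\|x^*\|.$$
Steps 1 and 3 solve $L-1$ programs in total, and Part 1 of Lemma 22 bounds the time for each program. ∎

## G Lower bounds

*Proof of Proposition 11.* **Proof of Part 1.** If $n<d$, then $A_1$ has a nontrivial kernel. For the second case, each hidden layer sends a given nonzero vector to zero with probability $2^{-n}$. So if $2^n\le L-1$, then $F(x^*)=0$ with probability $1-(1-2^{-n})^{L-1}\ge1-1/e$. On that event $F(2x^*)=F(x^*)$.

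**Proof of Part 2.** By rotation and scaling, take $x^*=\mathbf e_1$. Let $J_l$ be the Jacobian of $h_l$ at $x^*$ for $l<L$, and let $J_L$ be that of $F$. Let $k_l$ be the number of active units in layer $l$, with $k_L:=n$. Put
$$\rho_l:=\frac{\operatorname{dist}\big(J_l\mathbf e_d,\ \operatorname{span}(J_l\mathbf e_1,\dots,J_l\mathbf e_{d-1})\big)}{\|J_l\mathbf e_1\|},$$
with $\rho_l:=0$ once the trajectory has reached zero. Then $\rho_0=1$, and $\rho_l=0$ if $\rho_{l-1}=0$ or $k_l<d$.

Otherwise, consider the component of $J_{l-1}\mathbf e_d$ orthogonal to the span of the other columns. That span contains $h_{l-1}^*=J_{l-1}\mathbf e_1$. So the image of this component under $A_l$ is independent of the image of the span, which determines the ReLU states.

Given the earlier layers and $k_l$, the ratio $\rho_l^2/\rho_{l-1}^2$ is therefore a ratio of independent $\chi^2_{k_l-d+1}$ and $\chi^2_{k_l}$ variables. Its mean is
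$$\frac{k_l-d+1}{k_l-2}\le1-\frac{d-3}n.$$
Thus $\mathbb E\rho_L^2\le\lambda^4$, and $\rho_L\le\lambda$ with probability at least $1-\lambda^2$.

If $F(x^*)\ne0$, then almost surely $F$ is linear near $x^*$. Some $v$ with $v_d=1$ has $\|J_Lv\|=\rho_L\|F(x^*)\|$. The points $x=x^*+tv$, for small $t>0$, satisfy the claim. ∎
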